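# Lower Bounds on the Number of Higher Order Mond-Weir Duals and on Transversals of Efficient Faces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The higher order Mond-Weir dual of Chen, Li and Teo depends on a system of directions, which their strong duality theorem chooses anew for each Henig minimal value. We ask how many duals of order at least two are needed to recover all Henig minimal values of a finite-dimensional linear problem whose objective map has a polytope as its domain. If there are $N$ efficient extreme values, then $N$ duals suffice. We prove that the worst case over all dimensions and ordering cones is $N-\log_2N+O(\log\log N)$. In an objective space of fixed dimension $q\ge7$, with the cone allowed to vary, the worst-case saving on $N$ lies between constant multiples of $N^{1/\lfloor q/2\rfloor}$ and $(N\log N)^{1/\lfloor (q-3)/2\rfloor}$. A fixed polyhedral cone always permits a saving of $\sqrt N-O(1)$, whereas for every $k$ there is a fixed semidefinite cone whose worst-case saving is $O(N^{1/k})$. The same bounds hold for the number of vertices needed to meet all maximal efficient faces of a polytope.

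**Keywords:** Higher order weak epiderivative; Mond-Weir duality; Henig efficiency; Maximal efficient face; Transversal number.

## 1 Introduction

Li, Teo and Yang [1] used the higher order tangent sets of Aubin and Frankowska [2] to formulate a Mond-Weir dual for set-valued optimization. Chen, Li and Teo [3] introduced higher order weak epiderivatives and proved duality theorems for Henig minimal solutions. Wang and Li [4] gave a variant based on weakly generalized epiderivatives. The dual of order $m$ in [3] contains $m-1$ triples $(u_i,v_i,w_i)$ as data. In the strong duality theorem [3, Theorem 4.2], the hypotheses force every $v_i$ to equal the minimal value under consideration. Thus each minimal value receives a dual problem of its own, while at first order one dual serves all of them.

It is natural to try to improve the theorem so that a few higher order duals recover the whole efficient frontier. We study this for finite-dimensional linear problems whose objective map has a polytope as its domain. For this class, the worst case turns out to be governed by the number of vertices needed to meet all maximal efficient faces of a polytope.

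The closest earlier work we know concerns vertices meeting all *facets*, studied by Briggs, Dobbins and Lee [5] and by Novik and Zheng [6]. Recently, Dobbins and Lee [7] constructed simplicial polytopes, in each dimension at least five, for which a proportion tending to one of the $N$ vertices is needed. Their proof uses the density Hales-Jewett theorem and gives a very slow rate. On the other hand, $\Omega(\sqrt N)$ vertices can always be spared in a simplicial polytope of fixed dimension [5, 6]. We show that efficient frontiers go far beyond this barrier, because maximal efficient faces can have large codimension.

For problems with at most $N$ efficient extreme values, let $\kappa(C,N)$ be the worst-case number of duals of order at least two when the ordering cone is $C$. Let $\kappa_q(N)$ be its maximum over cones in $\mathbb R^q$, and $\kappa(N)$ its maximum over all dimensions. We prove that
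$$\kappa(N)=N-\log_2N+O(\log\log N)$$
and that, for fixed $q\ge7$ and large $N$,
$$c_qN^{1/\lfloor q/2\rfloor}\le N-\kappa_q(N)\le c_q'(N\log N)^{1/\lfloor (q-3)/2\rfloor}.$$
So the trivial choice of one dual for each efficient extreme value is almost optimal. These examples use polyhedral cones that depend on $N$. We also show that the square root barrier persists for each fixed polyhedral cone, but fails for suitable fixed semidefinite cones.

Section 2 contains the definitions and a formula for the tangent sets. Section 3 reduces the number of duals to a transversal number. Section 4 proves the upper bounds. Sections 5 and 6 construct the examples for polyhedral and semidefinite cones, respectively.

## 2 Preliminaries and Efficient Faces

All spaces are real and finite-dimensional. The objective space $Y\ne\{0\}$ is ordered by a closed convex pointed cone $C$ with nonempty interior, whose dual cone is $C^*$. For $H\subset Y$, let $\mathrm{WMin}_CH$ be the set of $y\in H$ with $H\cap(y-\operatorname{int}C)=\emptyset$. For a convex set $K$ and $k\in K$, put $T_K(k)=\operatorname{cl}\operatorname{cone}(K-k)$. We write $[N]=\{1,\dots,N\}$.

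**Definition 2.1** ([2, 3]) The adjacent set $T_K^{\flat(m)}(k_0,d_1,\dots,d_{m-1})$ is the closed set of all $w$ such that
$$\operatorname{dist}\Big(k_0+\sum_{i=1}^{m-1}h^id_i+h^mw,\ K\Big)=o(h^m)\quad\text{as }h\to0^+.$$
For $F:X\to2^Y$, let $T$ be such a set formed for $K=\operatorname{epi}F=\{(x,y)\mid y\in F(x)+C\}$ at a point of the graph of $F$. The corresponding $m$th-order weak adjacent epiderivative is the map $x\mapsto\mathrm{WMin}_C\{y\mid(x,y)\in T\}$.

The following is a variant of [3, Proposition 2.2].

**Lemma 2.1** *Let $K$ be convex, let $k_0,\dots,k_{m-1}\in K$, and put $\bar k=(k_0+\dots+k_{m-1})/m$. Then*
$$T_K^{\flat(m)}(k_0,k_1-k_0,\dots,k_{m-1}-k_0)=T_K(\bar k).$$

*Proof.* Put $\Gamma=\operatorname{cone}(K-k_0)-\sum_i\mathbb R_+(k_i-k_0)$. Every set $h^{-m}(K-k_0-\sum_ih^i(k_i-k_0))$ lies in $\Gamma$, so the adjacent set lies in $\operatorname{cl}\Gamma$. Conversely, let $w=\alpha(k-k_0)-\sum_i\beta_i(k_i-k_0)$ with $k\in K$ and $\alpha,\beta_i\ge0$. For small $h>0$, the point
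$$k_0+\sum_i(h^i-\beta_ih^m)(k_i-k_0)+\alpha h^m(k-k_0)$$
is a convex combination of points of $K$. Hence the adjacent set equals $\operatorname{cl}\Gamma$.

Clearly $K-\bar k\subset\Gamma$. Since $\bar k\pm(k_i-k_0)/m\in K$, the cone generated by $K-\bar k$ contains every $\pm(k_i-k_0)$, and therefore also $K-k_0$. Thus this cone is $\Gamma$. □

**Definition 2.2** An *efficient face* of a polytope $P\subset Y$ is the set of minimizers on $P$ of some $\lambda\in\operatorname{int}C^*$. We say that $\lambda$ exposes this face. A vertex is *efficient* if it lies in an efficient face. We denote by $\tau(P,C)$ the least number of vertices that together meet all inclusion-maximal efficient faces.

Replacing $P$ by the convex hull of its efficient vertices does not change the efficient faces.

We shall use three classical results.

- By the upper bound theorem [8], a polytope of dimension at most $q$ with at most $N$ vertices has at most $a_qN^{\lfloor q/2\rfloor}$ faces, where $a_q$ depends only on $q$.
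- By the nerve theorem [9], a finite union of polytopes is homotopy equivalent to the simplicial complex formed by the subfamilies having a common point.
- By the sunflower lemma [10], among more than $\rho!\,\ell^\rho$ distinct sets of size $\rho$ there are $\ell+1$ whose pairwise intersections all coincide. They form a *sunflower*. The common intersection is its *kernel*, and the remaining parts of its members are its *petals*.

## 3 Higher Order Mond-Weir Duals of Linear Problems

Consider the problem
$$\text{(SOP)}\qquad \min F(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset.$$
We call it *linear* if the following hold:

- $F(x)=\{Lx\}$ on a polytope $S\subset X$ and $F(x)=\emptyset$ elsewhere, with $L$ linear;
- $G(x)=\{g(x)\}$, where $g(x)=Mx-b$ is affine, and $D$ is a nonnegative orthant;
- the set $A=\{x\in S\mid g(x)\in-D\}$ is nonempty.

In finite dimensions, the multiplier set $C^\triangle(B)$ of [3] equals $\operatorname{int}C^*$. By separation and [3, Lemma 2.1], the Henig minimal values of a linear problem are exactly the points of the efficient faces of $L(A)$. Its *efficient extreme values* are the efficient vertices of $L(A)$.

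Fix $m\ge2$ and triples $(u_i,v_i,w_i)$, $1\le i<m$, with $(u_i,v_i)\in\operatorname{epi}F$ and $(u_i,w_i)\in\operatorname{epi}G$. For $\hat y\in F(\hat x)$, let $\mathcal DF$ be the $m$th-order weak adjacent epiderivative at $(\hat x,\hat y)$ for the vectors $(u_i-\hat x,v_i-\hat y)$. For $\hat z\in G(\hat x)$, define $\mathcal DG$ likewise, using $(u_i-\hat x,w_i-\hat z)$. The dual of [3] determined by these triples is
$$\begin{aligned}
\max\quad&\hat y\\
\text{s.t.}\quad&\lambda(y)+\mu(z)\ge0\quad\text{for all }x\in X,\ y\in\mathcal DF(x),\ z\in\mathcal DG(x),&&(1)\\
&\mu(\hat z)\ge0,\quad\lambda\in\operatorname{int}C^*,\quad\mu\in D^*.&&(2)
\end{aligned}$$
A feasible solution $(\hat x,\hat y,\hat z,\lambda,\mu)$ is *maximal* if no feasible solution has its value in $\hat y+(C\setminus\{0\})$.

**Definition 3.1** A dual *recovers* a Henig minimal value $y_0$ if it has a maximal solution with value $y_0$. The *dual number* of (SOP) is the least number of duals, with arbitrary orders $m\ge2$ and arbitrary triples as above, that together recover all Henig minimal values.

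Recovery of $y_0$ is what [3, Theorem 4.2] asserts. Definition 3.1 does not require the duals to satisfy the hypotheses of that theorem. Our lower bounds therefore also apply to any version of it with weaker hypotheses.

**Theorem 3.1**

(i) *The dual number of a linear problem is at most $\tau(L(A),C)$.*

(ii) *For every polytope $P\subset Y$, there is a linear problem with the same efficient faces as $P$ whose dual number is $\tau(P,C)$. At each of its Henig minimal solutions, all hypotheses of [3, Theorem 4.2] hold for suitable triples.*

*Proof.* Put
$$\bar x=\frac1m\Big(\hat x+\sum_iu_i\Big),\qquad \bar c=\frac1m\sum_i(v_i-Lu_i)\in C,\qquad \bar d=\frac1m\sum_i(w_i-g(u_i))\in D.$$
The map $(x,y)\mapsto(x,y-Lx)$ carries $\operatorname{epi}F$ onto $S\times C$, and similarly $\operatorname{epi}G$ is affinely isomorphic to $X\times D$. Lemma 2.1 gives
$$\begin{aligned}
\mathcal DF(x)&=Lx+\mathrm{WMin}_CT_C(\bar c)&&(x\in T_S(\bar x)),\\
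\mathcal DG(x)&=Mx+\mathrm{WMin}_DT_D(\bar d)&&(x\in X),
\end{aligned}$$
and $\mathcal DF(x)=\emptyset$ for $x\notin T_S(\bar x)$. If $\bar c=0$ and $\bar d=0$, then (1) says that $\bar x$ minimizes $\lambda L+\mu g$ on $S$. Equivalently,
$$\hat x,u_1,\dots,u_{m-1}\ \text{ all minimize }\lambda L+\mu g\text{ on }S.\tag{3}$$

(i) Let $Lu$, with $u\in A$, be an efficient vertex, and take all triples equal to $(u,Lu,g(u))$. It suffices to show that this dual recovers every point of every efficient face containing $Lu$.

Let $\lambda\in\operatorname{int}C^*$ expose such a face, and let $y_0=Lx_0$, with $x_0\in A$, be a point of it. Linear programming duality gives $\mu\in D^*$ such that all minimizers of $\lambda L$ on $A$ minimize $\lambda L+\mu g$ on $S$ and satisfy $\mu g=0$. By (3), $(x_0,y_0,g(x_0),\lambda,\mu)$ is feasible. Every feasible $(\hat x,\hat y,\hat z,\lambda',\mu')$ satisfies
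$$\lambda'(\hat y)\le\lambda'(\hat y)+\mu'(\hat z)\le\lambda'(y_0)+\mu'(g(x_0))\le\lambda'(y_0).$$
Thus $\hat y-y_0\notin C\setminus\{0\}$, and $y_0$ is recovered.

(ii) Choose $y^*$ with $y^*-P\subset\operatorname{int}C$. Let $X=Y$, $S=\operatorname{conv}(P\cup\{y^*\})$, $L=\mathrm{id}$, $D=\mathbb R_+$ and $g\equiv-1$. The efficient faces of $S$ are those of $P$, and (2) forces $\mu=0$. Consider an arbitrary dual. Since $\bar c$ and $\bar d$ do not depend on $\hat x$, there are three cases.

*Case 1: $\bar c\in\operatorname{int}C$ or $\bar d>0$.* One of the two epiderivatives is empty everywhere, so (1) is void. Then $y^*$ is a feasible value, and no point of $P$ is recovered.

*Case 2: $\bar c$ is a nonzero boundary point of $C$ and $\bar d=0$.* Take $f\in C^*\setminus\{0\}$ with $f(\bar c)=0$. The point $-\bar c$ minimizes $f$ on $T_C(\bar c)$, so $-\bar c\in\mathcal DF(0)$. Also $0\in\mathcal DG(0)$. Now (1) gives $\lambda(\bar c)\le0$, which is impossible. The dual is infeasible.

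*Case 3: $\bar c=0$ and $\bar d=0$.* By (3), each recovered value lies in an efficient face containing $u_1$. Choose a vertex $v$ of the smallest face of $S$ containing $u_1$. If the dual recovers a relative interior point of a maximal efficient face $E$, then $u_1\in E$, and hence $v\in E$.

Suppose that a family of duals recovers all Henig minimal values. The vertices chosen in Case 3 then meet all maximal efficient faces, so the family has at least $\tau(P,C)$ members. Equality follows from (i).

Finally, at a Henig minimal solution $(x_0,y_0)$, take all triples equal to $(x_0,y_0,-1)$. They satisfy the sign conditions of [3, Theorem 4.2]. Both maps are cone-convex, Slater's condition holds, and $G+D$ is constant, hence pseudo-Lipschitzian. At every base point, each fibre of the relevant tangent sets is empty or is a translate of $C$, $D$ or $C\times D$, so it has the weak domination property. These tangent sets contain the origin by Lemma 2.1. □

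Let $\kappa(C,N)$ be the largest dual number of a linear problem ordered by $C$ with at most $N$ efficient extreme values. By Theorem 3.1,
$$\kappa(C,N)=\max\{\tau(P,C)\mid P\text{ has at most }N\text{ efficient vertices}\}.\tag{4}$$
Put $\kappa_q(N)=\max_{C\subset\mathbb R^q}\kappa(C,N)$ and $\kappa(N)=\max_q\kappa_q(N)$.

**Remark 3.1** The dual number depends on how a problem is written. If $A\subset\operatorname{int}S$, the function $\lambda L+\mu g$ in the proof of (i) is constant, and one dual suffices. Our examples place the constraints in the domain of $F$, as [3] permits. The right-hand side of (4) involves no such choice.

## 4 Upper Bounds

Contractibility results for efficient sets are classical; see Peleg [11]. We need the following counting consequence, which we prove directly.

**Lemma 4.1** *If $P$ has at most $N$ efficient vertices, then at most $\binom{N-1}{j-1}$ maximal efficient faces have exactly $j$ vertices.*

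*Proof.* Let $V$ be the set of efficient vertices, and let $\Delta$ be the complex of subsets of $V$ lying in an efficient face. Choose an exposing functional in $\operatorname{int}C^*$ for each efficient face, and let $Q$ be their convex hull. The polytopes
$$\{\lambda\in Q\mid v\text{ minimizes }\lambda\text{ on }P\},\qquad v\in V,$$
cover $Q$, and their nerve is $\Delta$. Hence $\Delta$ is contractible.

In the augmented real chain complex of $\Delta$, every cycle is therefore a boundary. No boundary involves a maximal simplex, so a cycle supported on maximal simplices is zero. Thus the maximal simplices with $j$ vertices have linearly independent boundaries. The boundaries of all $j$-subsets of $V$ span a space of dimension $\binom{|V|-1}{j-1}$, which proves the bound. □

**Lemma 4.2** *Let $C$ be polyhedral, and let $P$ have at most $N$ efficient vertices. Then $P$ has $O(N^{\lfloor(d+1)/2\rfloor})$ maximal efficient faces of dimension $d$, with a constant depending only on $C$.*

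*Proof.* We may assume that all vertices of $P$ are efficient. Let $E$ be a maximal efficient face of dimension $d$, and let $L_E\subset Y^*$ be the space of functionals constant on $E$. It has codimension $d$.

In the convex set $L_E\cap\operatorname{int}C^*$, the functionals whose minimum over $P$ is attained on $E$ form a nonempty relatively closed subset. By maximality, each of them exposes exactly $E$, so the subset is also relatively open. Hence every element of $L_E\cap\operatorname{int}C^*$ exposes $E$.

Fix $e\in\operatorname{int}C$ and $\lambda_0\in\operatorname{int}C^*$. Let $Q$ be the image of $C^*$ under $\lambda\mapsto\lambda+\varepsilon\lambda(e)\lambda_0$, where $\varepsilon>0$. Then $Q$ is linearly isomorphic to $C^*$, and $Q\setminus\{0\}\subset\operatorname{int}C^*$. For small $\varepsilon$, it contains an exposing functional for each efficient face.

Let $\lambda_E$ span an extreme ray of $L_E\cap Q$, and let $W$ be the span of the smallest face of $Q$ containing $\lambda_E$. Extremality gives $L_E\cap W=\mathbb R\lambda_E$, so $\dim W\le d+1$. Since $\lambda_E\in W$ exposes $E$, the face $E$ is the full preimage in $P$ of a face of the projection of $P$ to $W^*$. This projection has $O(N^{\lfloor(d+1)/2\rfloor})$ faces. The number of possible $W$ is at most the number of faces of $C^*$. □

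**Theorem 4.1**

(i) *For $N\ge4$, we have $\kappa(N)\le N-\lfloor\log_2N-\log_2\log_2N\rfloor$.*

(ii) *For each $q\ge2$, there is $c_q>0$ such that $\kappa_q(N)\le N-c_qN^{1/\lfloor q/2\rfloor}$ for large $N$.*

(iii) *For each fixed polyhedral cone $C$, we have $\kappa(C,N)\le N-\sqrt N+O(1)$.*

*Proof.* We use (4) and the deletion method [12]. Add dummy elements to the efficient vertices to obtain a set of size $N$. For a subset $I$, let $\beta(I)$ count the maximal efficient faces whose vertices all lie in $I$. Taking the efficient vertices outside $I$, together with one vertex from each of these faces, gives
$$\tau(P,C)\le N-|I|+\beta(I).\tag{5}$$

(i) Choose $I$ uniformly among the subsets of size $s=\lfloor\log_2N-\log_2\log_2N\rfloor$. By Lemma 4.1,
$$\mathbb E\,\beta(I)\le\sum_{j=1}^s\binom{N-1}{j-1}\frac{\binom sj}{\binom Nj}=\frac1N\sum_{j=1}^sj\binom sj=\frac{s2^{s-1}}N<1.$$
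Some such $I$ has $\beta(I)=0$, and (5) applies.

(ii) Put $r=\lfloor q/2\rfloor$. Choose $c\in(0,1]$ with $(r+a_q)c^r\le1/2$, and let $N$ be so large that $s=cN^{1/r}\ge1$. Put each element into $I$ independently with probability $p=s/N$. Apply Lemma 4.1 to faces with at most $r$ vertices, and the upper bound theorem to the others. We obtain
$$\mathbb E\,\beta(I)\le\sum_{j=1}^rN^{j-1}p^j+a_qN^rp^{r+1}\le(r+a_q)\frac{s^{r+1}}N\le\frac s2.$$
Taking expectations in (5) gives $\tau(P,C)\le N-s/2$.

(iii) Take $p=N^{-1/2}$ instead. A face of dimension $d$ has at least $d+1$ vertices, so Lemma 4.2 gives $\mathbb E\,\beta(I)=O(1)$. Since $\mathbb E|I|=\sqrt N$, the result follows from (5). □

## 5 Lower Bounds for Polyhedral Cones

For a family $\mathcal H$ of subsets of $[N]$, let $\alpha(\mathcal H)$ be the largest size of a subset of $[N]$ containing no member of $\mathcal H$. For $J\in\mathcal H$, put $J^+=J\setminus\{\min J\}$.

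Both of our constructions rest on the next proposition. It scales given points at rapidly increasing rates, so that only one ray of $C^*$ is constant on each prescribed face. A small perturbation then makes these faces efficient while keeping them maximal.

**Proposition 5.1** *Let $a_1,\dots,a_N\in C$, and let $\mathcal H$ be a family of subsets of $[N]$, each with at least two elements. Put $b_J=\sum_{i\in J^+}a_i$. Suppose that for each $J\in\mathcal H$ there is $f_J\in C^*\setminus\{0\}$ such that*

(a) *$f_J(a_i)=0$ if and only if $i\in J$;*

(b) *$\{\lambda\in C^*\mid\lambda(b_J)=0\}=\mathbb R_+f_J$;*

(c) *$\gamma b_J-a_{\min J}\in C$ for some $\gamma>0$.*

*Then there is a polytope $P=\operatorname{conv}\{y_1,\dots,y_N\}$ having, for every $J\in\mathcal H$, a maximal efficient face $E_J$ with $\{i\mid y_i\in E_J\}=J$. In particular,*
$$\kappa(C,N)\ge N-\alpha(\mathcal H).$$

*Proof.* Choose one $\gamma$ that works for all $J$. Put $\Lambda=N\gamma+1$ and $p_i=\Lambda^ia_i$.

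Fix $J$ and let $t=\min J$. If $\lambda\in C^*$ is constant on $\{p_i\mid i\in J\}$, then (c) gives
$$0=\sum_{i\in J^+}\lambda(p_i-p_t)\ge\Lambda^t\big(\Lambda\lambda(b_J)-N\lambda(a_t)\big)\ge\Lambda^t\lambda(b_J)\ge0.$$
By (b), it follows that
$$\lambda\in C^*\text{ is constant on }\{p_i\mid i\in J\}\quad\Longrightarrow\quad\lambda\in\mathbb R_+f_J.\tag{6}$$

Fix $e\in\operatorname{int}C$. The set $\Sigma=\{\lambda\in C^*\mid\lambda(e)=1\}$ is compact. Normalize every $f_J$ to lie in $\Sigma$, and choose $\lambda_0\in\Sigma\cap\operatorname{int}C^*$. For $0<\varepsilon<1$, define
$$y_i=p_i-\varepsilon\lambda_0(p_i)e,\qquad\lambda_J=(1-\varepsilon)f_J+\varepsilon\lambda_0\in\operatorname{int}C^*.$$
Then $\lambda_J(y_i)=(1-\varepsilon)f_J(p_i)$. By (a), this is zero for $i\in J$ and positive otherwise. So $\lambda_J$ exposes an efficient face $E_J$ with the required index set.

If $E_J$ is not maximal, there are $l\notin J$ and $\lambda\in\Sigma$ such that $\lambda$ is constant on $\{y_i\mid i\in J\cup\{l\}\}$. Suppose that this happens along a sequence $\varepsilon\to0$. After passing to a subsequence, $J$ and $l$ are fixed and the functionals converge in $\Sigma$. The limit is constant on $\{p_i\mid i\in J\cup\{l\}\}$. By (6) it equals $f_J$, which contradicts (a). Hence all $E_J$ are maximal when $\varepsilon$ is small.

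Every vertex of $P$ is one of the $y_i$. A set of vertices meeting all $E_J$ thus yields a set of indices of the same size meeting all $J\in\mathcal H$. Its complement has at most $\alpha(\mathcal H)$ elements. Now use (4). □

The next proof uses the squared polynomials familiar from the neighborliness of cyclic polytopes. Here they also define the ordering cone.

**Proposition 5.2** *Let $r\ge1$, and let $\mathcal H$ be a family of $(r+1)$-subsets of $[N]$ such that $J^+\not\subset J'$ for distinct $J,J'\in\mathcal H$. For every $q\ge2r+3$, there is a polyhedral ordering cone $C\subset\mathbb R^q$ with $\kappa(C,N)\ge N-\alpha(\mathcal H)$.*

*Proof.* Put $a(t)=(1,t,\dots,t^{q-1})$ and $a_i=a(i)$. Identify a functional $f$ on $\mathbb R^q$ with the polynomial $t\mapsto f(a(t))$. Let
$$f_J=\prod_{i\in J}(t-i)^2,\qquad\mathcal F=\{f_J\mid J\in\mathcal H\}\cup\{1,t,\dots,t^{q-1}\},$$
and define $C=\{y\mid f(y)\ge0\text{ for all }f\in\mathcal F\}$. This cone lies in $\mathbb R^q_+$, has $a(1/2)$ in its interior, and contains every $a_i$. Its dual cone is generated by $\mathcal F$.

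Condition (a) is immediate. By the assumption on $\mathcal H$, every $f\in\mathcal F\setminus\{f_J\}$ satisfies $f(b_J)>0$, which gives (b). Since $f_J$ vanishes at both $b_J$ and $a_{\min J}$, condition (c) holds for large $\gamma$. Apply Proposition 5.1. □

**Example 5.1** We use the grid construction for set mappings in [13]. Let $N=n^2$, order $[n]^2$ lexicographically, and let $\mathcal H$ consist of the triples
$$\{(i,j),(i',j),(i,j')\},\qquad i<i',\ j<j'.$$
The pair $J^+$ determines $J$, and it is the only pair in $J$ whose points differ in both coordinates. So Proposition 5.2 applies. If a set contains no member of $\mathcal H$, each of its points is its last point in a row or in a column. Thus $\alpha(\mathcal H)\le2n$, and $\kappa_7(N)\ge N-2\sqrt N$.

For larger $r$ we use partial Steiner systems. For fixed $r$, the order of magnitude in the next lemma is due to Rödl and Šiňajová [14]. We give a proof because we also need $r$ to grow with $N$.

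**Lemma 5.1** *Let $2\le r+1\le s\le N$, and suppose that*
$$\binom s{r+1}\ge8(r+1)sN\ln N.\tag{7}$$
*Then there is a family $\mathcal H$ of $(r+1)$-subsets of $[N]$, no two sharing $r$ elements, with $\alpha(\mathcal H)<s$.*

*Proof.* Mark each $(r+1)$-set independently with probability $p=1/(4(r+1)N)$. Let $\mathcal H$ be an inclusion-maximal family of marked sets, no two of which share $r$ elements.

Fix an $s$-set $I$. Call an $r$-set $U\subset I$ *blocked* if $U\cup\{v\}$ is marked for some $v\notin I$. These events are independent, and each has probability at most $1/(4(r+1))$. By Chernoff's inequality, the probability that at least $\binom sr/(2(r+1))$ sets are blocked is at most
$$\exp\Big(-\frac{\binom sr}{12(r+1)}\Big)\le N^{-s}.$$
Here we used (7) and $\binom sr=\frac{r+1}{s-r}\binom s{r+1}\ge\frac2N\binom s{r+1}$.

Suppose that fewer sets are blocked. Each lies in $s-r$ of the $(r+1)$-subsets of $I$, so at least half of these subsets contain no blocked set. Their marks are independent of the blocking events. By (7), the conditional probability that none of them is marked is at most
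$$\exp\Big(-\frac p2\binom s{r+1}\Big)\le N^{-s}.$$

If one of them is marked, it either belongs to $\mathcal H$ or shares $r$ elements with a member of $\mathcal H$. In the latter case that member lies in $I$, because the shared set is not blocked. So $I$ contains a member of $\mathcal H$ except with probability at most $2N^{-s}$. As $2\binom NsN^{-s}<1$, some marking works for all $I$. □

**Theorem 5.1**

(i) *For all sufficiently large $N$,*
$$\lfloor\log_2N-\log_2\log_2N\rfloor\le N-\kappa(N)\le\log_2N+5\log_2\log_2N.$$
*The right-hand bound is achieved with a polyhedral cone in dimension $(1+o(1))\log_2N$.*

(ii) *For each $q\ge7$, there are $c_q,c_q'>0$ such that, for all sufficiently large $N$,*
$$c_qN^{1/\lfloor q/2\rfloor}\le N-\kappa_q(N)\le c_q'(N\ln N)^{1/\lfloor(q-3)/2\rfloor}.$$

*Proof.* The left-hand inequalities are contained in Theorem 4.1.

For (i), take $s=\lceil\log_2N+5\log_2\log_2N\rceil$ and $r+1=\lfloor s/2\rfloor$. Then
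$$\binom s{r+1}\ge\frac{2^s}{s+1}\ge\frac{N(\log_2N)^5}{s+1},$$
while the right-hand side of (7) is $O(N\log^3N)$. So (7) holds for large $N$. Lemma 5.1 and Proposition 5.2, with $q=2r+3$, give $N-\kappa(N)\le s-1$.

For (ii), take $r=\lfloor(q-3)/2\rfloor\ge2$. Since $\binom s{r+1}\ge(s/(r+1))^{r+1}$, condition (7) holds with
$$s=\big\lceil\big(8(r+1)^{r+2}N\ln N\big)^{1/r}\big\rceil,$$
and $r+1\le s\le N$ for large $N$. Apply the same two results. □

**Remark 5.1** These examples can be written with the componentwise order. The map $y\mapsto(f(y))_{f\in\mathcal F}$ is injective, and $\operatorname{int}C^*$ consists of the combinations of $\mathcal F$ with all coefficients positive. So this map carries the efficient faces onto the efficient faces of the image for the nonnegative orthant. Hence Theorem 5.1(i) also holds for ordinary multiobjective linear problems with an unrestricted number of objectives.

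## 6 Lower Bounds for Semidefinite Cones

By Theorem 4.1(iii), no fixed polyhedral cone can replace the cones of Theorem 5.1(ii) when $q\ge9$. We now show that a fixed cone $\mathbb S^d_+$ of positive semidefinite matrices can give an arbitrarily small exponent.

**Lemma 6.1** *Fix an integer $k\ge1$, and put $\rho=3k$ and $d=\rho\cdot\rho!+\rho+1$. For large $N$ and $n=\lceil N^{1/k}\rceil$, there are distinct $\rho$-sets $R_1,\dots,R_N\subset[n]$ with the following property. Let $\mathcal H$ consist of the sets*
$$J=\{i\mid R_i\subset W\},\quad\text{where }W\subset[n],\quad|W|=d-1,\quad\bigcup_{i\in J^+}R_i=W.$$
*Then $\alpha(\mathcal H)=O(n)$, with a constant depending only on $k$.*

*Proof.* Put $\sigma=2\rho^2(\rho!)^2+1$ and $\ell=2\rho^2\sigma$. We first choose the sets so that
$$\text{any }j\text{ of them, with }1\le j\le\ell,\text{ cover more than }2kj\text{ points.}\tag{8}$$
Select each $\rho$-subset of $[n]$ independently with probability $2N/\binom n\rho=O(n^{-2k})$. There are $O(n^{2kj})$ families of $j$ sets covering at most $2kj$ points. So the expected number of selected families violating (8) is $O(1)$. Delete one set from each. In some outcome at least $N$ sets remain, and we keep $N$ of them in any order.

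Let $I\subset[N]$ have more than $\rho!\,\ell^\rho n$ elements. We shall find a member of $\mathcal H$ inside $I$.

For $i\in I$ and $v\in R_i$, call $(i,v)$ *good* if $R_i$ is the first member of a sunflower of $\ell+1$ sets, indexed in $I$, whose kernel contains $v$. For fixed $v$, the sets $R_i\ni v$ with $i\in I$ and $(i,v)$ not good contain no sunflower of size $\ell+1$. There are therefore at most $\rho!\,\ell^\rho$ of them. Hence there is $t\in I$ such that $(t,v)$ is good for every $v\in R_t$.

For each $v\in R_t$, fix a corresponding sunflower, with kernel $K_v$. Thus $v\in K_v\subsetneq R_t$. Its $\ell$ later members have nonempty, pairwise disjoint petals that avoid $R_t$. Going through the points $v$ in turn, retain $\sigma$ of these members for each $v$, so that all retained petals are pairwise disjoint. This is possible because earlier choices cover at most $\rho^2\sigma$ points, and so exclude at most $\ell/2$ petals.

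Let $U$ be the union of $R_t$ and the retained petals. Then $|U|\le\rho+\rho^2\sigma\le\ell$. By (8) with $j=|U|$, fewer than $\ell$ of the sets $R_i$ lie in $U$. Call such a set *stray* if it is neither $R_t$ nor a retained member. A stray set meets at least two retained petals. Otherwise it would lie in the union of $R_t$ and one retained member, giving three sets on at most $2\rho=6k$ points, contrary to (8).

Independently for each $v\in R_t$, choose uniformly $\rho!/(\rho-|K_v|)$ of its $\sigma$ retained petals. Let $W$ be the union of $R_t$ and the chosen petals. Then
$$|W|=\rho+\rho\cdot\rho!=d-1.$$
Two given petals are both chosen with probability at most $(\rho!/\sigma)^2$. So the expected number of stray sets in $W$ is at most $\ell(\rho!/\sigma)^2=2\rho^2(\rho!)^2/\sigma<1$. Fix an outcome with none.

The sets $R_i$ contained in $W$ are now exactly $R_t$ and the members whose petals were chosen. Their index set $J$ lies in $I$, and $t=\min J$. The chosen members cover $W$, since $v\in K_v$ for each $v\in R_t$. Thus $J\in\mathcal H$. □

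**Theorem 6.1** *For every integer $k\ge1$, with $d=3k\cdot(3k)!+3k+1$,*
$$\kappa(\mathbb S^d_+,N)\ge N-O(N^{1/k}),$$
*where the constant depends only on $k$.*

*Proof.* Take $R_1,\dots,R_N$ and $\mathcal H$ from Lemma 6.1. Put $\xi_v=(1,v,\dots,v^{d-1})^{\mathsf T}$ for $v\in[n]$. Any $d$ of these vectors are linearly independent. Define
$$a_i=\sum_{v\in R_i}\xi_v\xi_v^{\mathsf T}\in\mathbb S^d_+.$$
Let $J\in\mathcal H$ correspond to $W$. Choose $x\ne0$ orthogonal to the $d-1$ vectors $\xi_v$, $v\in W$, and put $f_J(y)=x^{\mathsf T}yx$. We check the conditions of Proposition 5.1.

Since $x^{\mathsf T}\xi_v\ne0$ for $v\notin W$, we have $f_J(a_i)=0$ exactly when $R_i\subset W$. This is (a).

The sets $R_i$, $i\in J^+$, cover $W$, so $\ker b_J=\mathbb Rx$. A positive semidefinite matrix orthogonal to $b_J$ has its range in this kernel, and is therefore a nonnegative multiple of $xx^{\mathsf T}$. As $\mathbb S^d_+$ is self-dual, this is (b).

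Finally, $b_J$ is positive definite on $x^\perp$, and $a_{\min J}\,x=0$. This gives (c).

Hence $\kappa(\mathbb S^d_+,N)\ge N-\alpha(\mathcal H)\ge N-O(N^{1/k})$. □

**Remark 6.1** In Lemma 2.1, the higher order contingent set lies between the adjacent set and $\operatorname{cl}\Gamma$. So all results also hold for duals built from weak contingent epiderivatives. Theorem 5.1(ii) places the exponent of the saving at $2/q+O(q^{-2})$, but it does not determine the exact exponent for a given $q$. We have not tried to minimize $d$ in Theorem 6.1.
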